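\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\tp}{top}

\title{Matching with Preference Aggregation:\\ Dictatorship without Independence of Irrelevant Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study markets in which several parties rank foster homes on behalf of each child, a common rule merges their strict rankings into one strict ranking, and a deterministic mechanism matches on the result. The procedure is group robust if no party can help a child by misreporting her ranking without hurting another child. Highsmith (2024) showed that group robustness forces a dictatorial rule when the mechanism is efficient, strategy-proof, and independent of irrelevant alternatives, the rule is Paretian, and homes outnumber children by at least two. We remove the independence axiom and the surplus of homes, and we weaken efficiency and the Pareto principle. If parties may declare homes unacceptable and there are at least two homes, dictatorship follows for every strategy-proof, non-wasteful mechanism and every rule that can rank each option first. For efficient, strategy-proof mechanisms and rules that adopt a ranking shared by all parties, we prove two further results. Robustness to one party holds exactly for tier rules, which refutes a conjecture of Highsmith. If all homes must be acceptable, and there are at least three homes with one bed each, the dictatorship theorem holds exactly when there are at least as many homes as children.

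\noindent\textit{Journal of Economic Literature Classification:} C78, D47, D71
\end{abstract}

\section{Introduction}

Matching mechanisms ask for one ranking per agent, but an organization often holds several. In foster care, a caseworker ranks homes for a child from her own knowledge of the case, while the county may rank the same homes by the predicted chance that the placement lasts. A natural design merges the two rankings and passes the result to a standard mechanism. Each party may then wish to distort its ranking to offset the other's influence.

Highsmith (2024) formalizes this design as matching with preference aggregation and proposes a permissive incentive requirement, \textit{group robustness}. It forbids a profitable misreport only if the misreport makes no other child worse off. His Theorem 3 is a Gibbard--Satterthwaite theorem for this setting: the aggregation rule must be dictatorial.

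Two of its hypotheses limit its reach. First, the mechanism must satisfy an independence of irrelevant alternatives (IIA) axiom. Highsmith notes that his argument needs this axiom and suggests that a weaker one might suffice. Second, there must be at least two more homes than children, although he observes that foster care almost never has a surplus of homes.

Our main result removes both hypotheses (Theorem \ref{thm:main}). It holds with two or more homes and any number of children, provided that, as in Highsmith's model, parties may declare homes unacceptable. The mechanism need only be strategy-proof and non-wasteful, so deferred acceptance is covered. The rule need only be able to rank each option first. We also allow any number of parties and any capacities.

The difficulty is that, without IIA, a change in one child's ranking can reshuffle the other children, and so can give a misreport a victim. We overcome this by counting. Take a set of homes with $q$ beds and let $q+1$ children compete for it. Exactly one child loses, and strategy-proofness makes her loss independent of how she orders those homes. A polynomial identity then shows that some child loses even when her rivals' first choices fill the beds exactly (Proposition \ref{prop:isolate}). At such a profile, if she ranks an uncontested option first, every rival receives her first choice.

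We next suppose that only one party is strategic. Highsmith conjectures that, with an honest matchmaker, preventing manipulation by children requires following their preferences dictatorially. We characterize the rules that work when the mechanism is efficient and strategy-proof and the rule adopts any ranking shared by all parties (Theorem \ref{thm:tiers}). They are the \textit{tier rules}: the other parties' rankings determine a sequence of tiers, and the strategic party orders each tier. Some tier rules share authority between the parties, so the conjecture is false.

Last, we ask whether a designer can escape by requiring that every home be ranked as acceptable. We keep the assumptions of Theorem \ref{thm:tiers} and consider three or more homes with one bed each. Dictatorship is still forced if there are at least as many homes as children. With fewer homes than children it is not, even under IIA (Theorem \ref{thm:complete}).

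\textit{Literature Contribution}---The closest work is Highsmith (2024), and we know of no later strengthening of his Theorem 3. We take from him the model, group robustness, and the plan of treating a single child as a voting problem before working down her ranking by induction. The voting step uses the theorem of Gibbard (1973) and Satterthwaite (1975). Afacan, Anbarci, and K{\i}br{\i}s (2022) study compromise and strategy-proofness in assigning arbiters to pairs of agents. Song, Nguyen, and Lin (2026) study stability when each school is a committee with several rankings.

We describe strategy-proof rules through option sets, as in Barber\`a and Peleg (1990). Our tiers resemble the ordered partitions in Wilson's (1972) analysis of Arrovian aggregation without the Pareto principle.

The counting step is related to Bade (2020), who shows that symmetrizing an efficient, strategy-proof, non-bossy mechanism yields random serial dictatorship. We cannot use that result because our mechanisms may be bossy. Nor do ex-post efficiency, strategy-proofness, and equal treatment determine assignment probabilities in general (Basteck and Ehlers 2025; Ben Zaquen and Holzman 2026). We instead identify one statistic that all strategy-proof, non-wasteful mechanisms share. The identity behind it is elementary, and we claim novelty only for its application. Encoding decisions by lines in a discrete cube is standard in hat guessing (Butler et al.\ 2008). Kuwahara and Sugano (2026) also locate an adverse profile by summing over profiles, in a study of stability and group strategy-proofness.

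\textit{Paper Organization}---Section 2 sets out the model and the earlier theorem. Section 3 develops the counting argument, states the three theorems, and examines the remaining assumptions. Section 4 concludes. The longer proofs are in Appendix A.

\section{Preliminaries}

Fix a set $C$ of $n\geq 1$ children and a set $H$ of $m\geq 1$ homes. Home $h$ has $\kappa_h\geq 1$ beds. The set of \textit{options} is $X=H\cup\{\varnothing\}$, where $\varnothing$ means remaining unmatched. A \textit{matching} is a map $\mu:C\to X$ that sends at most $\kappa_h$ children to each home $h$. The home is \textit{full} if it receives exactly $\kappa_h$.

Let $P$ be the set of strict rankings of $X$. We write $x\,T\,y$ if $T\in P$ ranks $x$ above $y$, and $\tp(T)$ for the first choice of $T$. For $S\subseteq H$, let $\tp_S(T)$ be the best option under $T$ outside $S$.

There are $k\geq 2$ \textit{parties}. Child $c$ has an \textit{input} $r_c=(r_c^1,\dots,r_c^k)\in P^k$, where $r_c^i$ is party $i$'s ranking for her. A party is a role, which different people may fill for different children. An \textit{aggregation rule} is a map $\tau:P^k\to P$, the same for all children. A \textit{mechanism} $\phi$ maps each profile $T=(T_c)_{c\in C}\in P^C$ to a matching $\phi[T]$. Given inputs $(r_c)_{c\in C}$, the outcome is $\phi[(\tau(r_c))_{c\in C}]$.

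In Highsmith's model each home has one bed and $k=2$. Party 1 supplies the children's preferences, and party 2 supplies the matchmaker's evaluations.

\subsection{Mechanism Desiderata}

A mechanism is \textit{efficient} if $\phi[T]$ is never Pareto dominated under $T$. It is \textit{non-wasteful} if every option that a child ranks above her match is a full home. In particular, no child then ranks her match below $\varnothing$. Efficiency implies non-wastefulness. A mechanism is \textit{strategy-proof} if there are no $T$, $c$, and $T'_c$ such that $T_c$ ranks $\phi[T'_c,T_{-c}](c)$ above $\phi[T](c)$.

A \textit{manipulation} by party $i$ replaces a single ranking $r_c^i$ in a profile of inputs. Suppose that it changes the outcome from $\mu$ to $\mu'$. It is \textit{profitable} if $\mu'(c)\,r_c^i\,\mu(c)$. It is \textit{victimless} if no child $d\neq c$ has $\mu(d)\,r_d^i\,\mu'(d)$. The pair $(\tau,\phi)$ is \textit{robust to party $i$} if that party never has a profitable, victimless manipulation. It is \textit{group robust} if it is robust to every party.

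We use three conditions on rules, each weaker than the one before.
\begin{enumerate}
\item[i.] $\tau$ satisfies the \textit{weak Pareto principle} (WPP) if $x\,\tau(r)\,y$ whenever $x\,r^i\,y$ for all $i$.
\item[ii.] $\tau$ \textit{respects consensus} if $\tau(R,\dots,R)=R$ for every ranking $R$.
\item[iii.] $\tau$ is \textit{non-imposed} if every option equals $\tp(\tau(r))$ for some input $r$.
\end{enumerate}

To define dictatorship, we identify the part of a ranking from which a match can come. A set $S$ of options is \textit{exhaustible} if $S\subseteq H$ and $\sum_{h\in S}\kappa_h\leq n-1$, so that a child's rivals could fill it. The \textit{head} of a ranking is its shortest initial segment that is not exhaustible. With one bed per home, the head stops at the $n$th entry or at $\varnothing$, whichever comes first. Write $T\approx T'$ if two rankings have the same head, in the same order. Then
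\begin{equation}\label{eq:head}
T\approx T' \iff \tp_S(T)=\tp_S(T')\text{ for every exhaustible }S.
\end{equation}
Indeed, no exhaustible set contains a whole head, so the head determines $\tp_S$. Conversely, if two heads differ, neither is an initial segment of the other. The entries before their first disagreement then form an exhaustible $S$ with $\tp_S(T)\neq\tp_S(T')$.

A rule is \textit{dictatorial} if there is a party $i$ such that $\tau(r)\approx r^i$ for every input $r$. With one bed per home, this is Highsmith's dictatorial serial choice rule, read so that the dictator's list stops at $\varnothing$. That reading is necessary, since serial dictatorship never looks below $\varnothing$.

\subsection{Discussion: The Earlier Theorem}

Suppose that each home has one bed. Highsmith's IIA has two parts, each concerning a change in one child's ranking. \textit{Independence of worse alternatives} requires the matching to stay the same if everything that she ranked below her match remains below it. \textit{Independence of unmatched alternatives} (IUA) requires all other children to keep their matches if her new match was vacant before the change and her old match is vacant after it. Here $\varnothing$ counts as vacant. In our notation, his result is the following.

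\medskip
\noindent\textbf{Theorem} (Highsmith 2024, Theorem 3)\textbf{.} \textit{Let $k=2$ and $m\geq n+2$, with one bed per home. Let $\tau$ satisfy WPP, and let $\phi$ be efficient, strategy-proof, and IIA. Then $(\tau,\phi)$ is group robust if and only if $\tau$ is dictatorial.}
\medskip

These hypotheses exclude familiar mechanisms. A sequential dictatorship in which the first child's pick determines who picks second is efficient and strategy-proof, but it can violate IUA. Child-proposing deferred acceptance, with fixed strict priorities and every child acceptable to every home, is non-wasteful and strategy-proof (Dubins and Freedman 1981; Roth 1982), but it can be inefficient. Theorem \ref{thm:main} covers both. None of our proofs uses the earlier theorem.

\section{Results}

We first study the mechanism on its own and then apply what we find to aggregation rules.

\subsection{The Structure of Blocked Sets}

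Given the reports $T_{-c}$ of the other children, the \textit{blocked set} $B_c$ consists of the homes that $c$ receives under no report. First choices are \textit{compatible} at $T$ if $c\mapsto\tp(T_c)$ is a matching.

\begin{lemma}\label{lem:menu}
Let $\phi$ be strategy-proof and non-wasteful.
\begin{enumerate}
\item[i.] At every profile $T$, the set $B_c$ is exhaustible and $\phi[T](c)=\tp_{B_c}(T_c)$.
\item[ii.] If first choices are compatible, every child receives her first choice.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By strategy-proofness, $c$ receives the best option that she can obtain. She can obtain $\varnothing$ by ranking it first, so the obtainable options are $X\setminus B_c$. If she ranks the homes of $B_c$ above everything else, she is matched below all of them. By non-wastefulness, other children fill them. Hence $B_c$ is exhaustible.

(ii) Call a ranking long if it places at least two homes above $\varnothing$. We use induction on the number of long rankings in the profile. If $T_d$ is long, let $d$ instead report the same first choice followed by $\varnothing$. By the induction hypothesis she then receives her first choice, so by strategy-proofness she also receives it at $T$. A child whose ranking is not long receives her first choice or $\varnothing$, by non-wastefulness. Thus, in the base case as well as the inductive step, every occupant of a home ranks it first. If some child missed her first choice, it would be a full home $h$, and more than $\kappa_h$ children would rank $h$ first. This contradicts compatibility.
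\end{proof}

The next lemma is combinatorial. Let $D$ and $\Theta$ be finite sets. A \textit{line} is a pair $(c,\beta)$ with $c\in D$ and $\beta:D\setminus\{c\}\to\Theta$. It \textit{covers} the points $\theta\in\Theta^D$ that agree with $\beta$ on $D\setminus\{c\}$. It is \textit{rainbow} if $\beta$ is a bijection.

\begin{lemma}\label{lem:lines}
Let $|\Theta|=q\geq 1$ and $|D|=q+1$. A family $\mathcal L$ of lines that covers each point of $\Theta^D$ exactly once contains exactly $q!$ rainbow lines.
\end{lemma}

\begin{proof}
Take a variable $z_t$ for each $t\in\Theta$, and let $Z=\sum_{t}z_t$. Grouping points by the line that covers them gives
\[
Z^{q+1}=\sum_{\theta\in\Theta^D}\ \prod_{d\in D}z_{\theta_d}
=Z\sum_{(c,\beta)\in\mathcal L}\ \prod_{d\neq c}z_{\beta(d)}.
\]
Cancel $Z$ and compare the coefficients of $\prod_t z_t$. On the left the coefficient is $q!$. On the right it is the number of rainbow lines in $\mathcal L$.
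\end{proof}

For $h\in S\subseteq H$, an \textit{$(h,S)$-ranking} is a ranking that has $h$ first and places all of $S$ above every other option.

\begin{lemma}\label{lem:count}
Let $\phi$ be strategy-proof and non-wasteful. Let $S$ be a nonempty set of homes, $\Theta$ its set of beds, and $q=|\Theta|$. Fix an $(h,S)$-ranking $T^h$ for each $h\in S$, a set $D$ of $q+1$ children, and reports for the children outside $D$. Suppose that no child outside $D$ is matched in $S$ when all members of $D$ report rankings from $\{T^h:h\in S\}$.

At a line $(c,\beta)$, let each $d\in D\setminus\{c\}$ report $T^h$, where $h$ is the home containing the bed $\beta(d)$. Then $S\subseteq B_c$ at exactly $q!$ rainbow lines.
\end{lemma}

\begin{proof}
Each point $\theta\in\Theta^D$ defines reports for all of $D$ in the same way. Since $|D|>q$, some member of $D$ is matched outside $S$. By non-wastefulness all homes of $S$ are full, and by assumption their occupants belong to $D$. So exactly one member of $D$ is matched outside $S$.

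By Lemma \ref{lem:menu}(i), a member $c$ of $D$ is matched outside $S$ if and only if $S\subseteq B_c$. This condition does not depend on $\theta_c$. The lines at which $S\subseteq B_c$ therefore cover each point exactly once, and Lemma \ref{lem:lines} applies.
\end{proof}

\begin{proposition}\label{prop:isolate}
Let $\phi$ be strategy-proof and non-wasteful, and let $S$ be exhaustible. Fix an $(h,S)$-ranking $T^h$ for each $h\in S$ and a ranking $T^\varnothing$ with $\varnothing$ first. There are a child $c$ and reports of the other children such that exactly $\kappa_h$ of them report $T^h$ for each $h\in S$, the rest report $T^\varnothing$, and $B_c=S$.
\end{proposition}

\begin{proof}
Suppose that $S$ has $q\geq1$ beds. Since $q\leq n-1$, we can choose a set $D$ of $q+1$ children. Let everyone outside $D$ report $T^\varnothing$, so that they are unmatched. Lemma \ref{lem:count} gives a child $c$ and reports of the required form with $S\subseteq B_c$. If $S$ is empty, the same is true of any child when all others report $T^\varnothing$.

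In either case, if $c$ ranks a home outside $S$ first, first choices are compatible. She receives that home by Lemma \ref{lem:menu}(ii). Hence $B_c=S$.
\end{proof}

The Proposition does not say which child is blocked. Since all children use the same aggregation rule, we will not need to know.

\subsection{Dictatorship without Independence}

\begin{theorem}\label{thm:main}
Let $m\geq 2$. Let $\phi$ be strategy-proof and non-wasteful, and let $\tau$ be non-imposed. Then $(\tau,\phi)$ is group robust if and only if $\tau$ is dictatorial.
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

When all other children rank $\varnothing$ first, the remaining child's parties face a voting problem, so one of them dictates her first choice. That party can move any option to the top of her aggregated ranking. If the rule overruled it elsewhere in the head, it would want to use this power when the earlier homes were blocked. Proposition \ref{prop:isolate} supplies a profile at which it can do so without a victim.

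\subsection{Strategic Incentives of a Single Party}

A county may be able to commit to its evaluations, in which case only the caseworkers' incentives matter. Given an ordered partition $\mathcal A=(A_1,A_2,\dots)$ of $X$ and a ranking $R$, let $\mathcal A*R$ list $A_1$, then $A_2$, and so on, with each tier ordered by $R$. We call $\tau$ a \textit{tier rule for party $i$} if, for every $r^{-i}$, there is an ordered partition $\mathcal A$ such that
\[
\tau(R,r^{-i})\approx \mathcal A*R\quad\text{for every ranking $R$ of party $i$.}
\]

\begin{theorem}\label{thm:tiers}
Let $\phi$ be efficient and strategy-proof, and let $\tau$ respect consensus. For each party $i$, the following are equivalent:
\begin{enumerate}
\item[i.] $(\tau,\phi)$ is robust to party $i$.
\item[ii.] Party $i$ has no profitable manipulation.
\item[iii.] $\tau$ is a tier rule for party $i$.
\end{enumerate}
\end{theorem}

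\begin{corollary}\label{cor:blocks}
Let $k=2$, let $\phi$ be efficient and strategy-proof, and let $\tau$ satisfy WPP. Then $(\tau,\phi)$ is robust to party 1 if and only if every evaluation $Q$ can be cut into a sequence $\mathcal A$ of consecutive blocks, taken in the order of $Q$, such that $\tau(R,Q)\approx\mathcal A*R$ for all $R$.
\end{corollary}

\begin{proof}
Both statements are proved in Appendix A.
\end{proof}

Under these hypotheses, tolerating manipulations that have victims admits no additional rules. The admissible rules also do not depend on which efficient, strategy-proof mechanism is used.

\begin{example}\label{ex:short}
\textit{Robustness to the children does not require dictatorship.}

Let $k=2$ and $m\geq2$. Let $\mathcal A$ have the matchmaker's two best options as its first tier and all other options as its second, and set $\tau(R,Q)=\mathcal A*R$. This rule satisfies WPP, because it orders each pair as one of the parties does. By Theorem \ref{thm:tiers}, children have no profitable manipulation under any efficient, strategy-proof mechanism. Yet neither party dictates even the first choice. This refutes the conjecture that follows Theorem 3 of Highsmith (2024), even if that conjecture is read as also allowing the matchmaker to dictate.
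\end{example}

\subsection{Markets with Complete Lists}

The proof of Theorem \ref{thm:main} uses children who rank $\varnothing$ first, and a county might forbid such reports. A market has \textit{complete lists} if all inputs, misreports, and aggregated rankings place $\varnothing$ last. Mechanisms and rules are then defined only on such rankings, and their properties are required only there.

\begin{theorem}\label{thm:complete}
Consider a market with complete lists, one bed per home, and $m\geq3$.
\begin{enumerate}
\item[i.] Let $m\geq n$. If $\phi$ is efficient and strategy-proof and $\tau$ respects consensus, then $(\tau,\phi)$ is group robust if and only if $\tau$ is dictatorial.
\item[ii.] Let $m<n$. There are an efficient, strategy-proof, IIA mechanism $\phi$ and a non-dictatorial rule $\tau$ satisfying WPP such that $(\tau,\phi)$ is group robust.
\end{enumerate}
\end{theorem}

\begin{proof}
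See Appendix A.
\end{proof}

The hardest case is $m=n$. No home is vacant, so a child who changes homes must displace someone. We find a suitable profile by applying Lemma \ref{lem:count} twice and comparing the two counts. When $m<n$, some child is always left out, and the mechanism can arrange that every profitable misreport changes who is left out.

\subsection{The Remaining Assumptions}

We return to unrestricted rankings. None of the four hypotheses of Theorem \ref{thm:main} can be deleted.

With one home, consider the rule that ranks the home first exactly when all parties do. It is non-imposed and non-dictatorial, and by Lemma \ref{lem:menu}(i) it has no profitable manipulation. Without non-imposition, a constant rule is group robust. Without non-wastefulness, the mechanism that matches nobody is group robust with every rule. Strategy-proofness is less obvious, because for efficient mechanisms IUA can replace it in the proof of dictatorship.

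\begin{proposition}\label{prop:sp}
Suppose that each home has one bed.
\begin{enumerate}
\item[i.] Let $m\geq2$, let $\phi$ be efficient and IUA, and let $\tau$ be non-imposed. If $(\tau,\phi)$ is group robust, then $\tau$ is dictatorial.
\item[ii.] For $n=m=3$ and $k=2$, there are an efficient $\phi$ and a non-dictatorial $\tau$ satisfying WPP such that $(\tau,\phi)$ is group robust.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix A.
\end{proof}

Thus the earlier theorem's conclusion of dictatorship survives the removal of either IIA or strategy-proofness, but not of both.

\section{Conclusion}

When parties may declare homes unacceptable and there are at least two homes, no strategy-proof, non-wasteful mechanism makes a non-imposed, non-dictatorial rule group robust. A shortage of homes does not change this. Our other results identify two ways for an organization to share authority. It can commit to its evaluations and let caseworkers rank within tiers. Alternatively, with three or more single-bed homes and more children than homes, it can require complete lists and use a mechanism under which profitable misreports always have victims.

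We have considered only deterministic mechanisms and a common rule with strict outputs. Lotteries, ties in the aggregated ranking, and rules that vary across children remain to be studied.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Afacan, M. O., N. Anbarci, and \"O. K{\i}br{\i}s (2022). Arbiter assignment. Working paper, SSRN 4054905.

Bade, S. (2020). Random serial dictatorship: The one and only. \textit{Mathematics of Operations Research} 45, 353--368.

Barber\`a, S. and B. Peleg (1990). Strategy-proof voting schemes with continuous preferences. \textit{Social Choice and Welfare} 7, 31--38.

Basteck, C. and L. Ehlers (2025). On (constrained) efficiency of strategy-proof random assignment. \textit{Econometrica} 93.

Ben Zaquen, M. and R. Holzman (2026). The domain of RSD characterization by efficiency, symmetry, and strategy-proofness. arXiv:2602.01224.

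Butler, S., M. T. Hajiaghayi, R. D. Kleinberg, and T. Leighton (2008). Hat guessing games. \textit{SIAM Journal on Discrete Mathematics} 22, 592--605.

Dubins, L. E. and D. A. Freedman (1981). Machiavelli and the Gale--Shapley algorithm. \textit{American Mathematical Monthly} 88, 485--494.

Gibbard, A. (1973). Manipulation of voting schemes: A general result. \textit{Econometrica} 41, 587--601.

Highsmith II, T. (2024). Matching design with algorithms and applications to foster care. arXiv:2411.12860.

Kuwahara, K. and T. Sugano (2026). The limits of stability under group strategy-proofness. arXiv:2612.04968.

Roth, A. E. (1982). The economics of matching: Stability and incentives. \textit{Mathematics of Operations Research} 7, 617--628.

Satterthwaite, M. A. (1975). Strategy-proofness and Arrow's conditions. \textit{Journal of Economic Theory} 10, 187--217.

Song, H., T. Nguyen, and Y.-S. Lin (2026). Matching with committee preferences. arXiv:2602.19009.

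Wilson, R. (1972). Social choice theory without the Pareto principle. \textit{Journal of Economic Theory} 5, 478--486.

\endgroup

\appendix
\section{Proofs}

We use one outside result.

\medskip
\noindent\textbf{Gibbard--Satterthwaite Theorem.} Let $Y$ be a finite set with $|Y|\geq3$, and let $g$ map the $k$-tuples of strict rankings of $Y$ onto $Y$. Suppose that no party can ever obtain an outcome that it strictly prefers by changing only its own ranking. Then there is a party $i$ with $g(r)=\tp(r^i)$ for all $r$.

\medskip
\noindent\textbf{Theorem \ref{thm:main}.} Let $m\geq 2$. Let $\phi$ be strategy-proof and non-wasteful, and let $\tau$ be non-imposed. Then $(\tau,\phi)$ is group robust if and only if $\tau$ is dictatorial.

\begin{proof}
Suppose that party $i$ is a dictator. By Lemma \ref{lem:menu}(i) and \eqref{eq:head}, child $c$ receives $\tp_{B_c}(r_c^i)$, and $B_c$ does not depend on $r_c$. Party $i$ already obtains its best option outside $B_c$, and no other party's ranking for $c$ affects her match. So no manipulation is profitable.

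Conversely, suppose that $(\tau,\phi)$ is group robust.

\textbf{Claim 1:} There is a party $i$ with $\tp(\tau(r))=\tp(r^i)$ for all $r$.

Let $g(r)=\tp(\tau(r))$. By non-imposition, $g$ maps onto $X$, which has at least three elements. Fix a child $c$, and give every other child an input at which $g$ equals $\varnothing$. First choices are compatible for every $r_c$. By Lemma \ref{lem:menu}(ii), $c$ receives $g(r_c)$ and the others are unmatched. Every manipulation of $r_c$ is therefore victimless, so none is profitable. The Gibbard--Satterthwaite Theorem gives the Claim.

\textbf{Claim 2:} For this party, $\tp_S(\tau(r))=\tp_S(r^i)$ for all $r$ and all exhaustible $S$.

We use induction on $|S|$, with Claim 1 as the base case. Let $S$ be nonempty and exhaustible. For each $h\in S$, choose an input $\rho_h$ such that $\rho_h^i$ is an $(h,S)$-ranking, and set $T^h=\tau(\rho_h)$. The initial segments of $\rho_h^i$ with fewer than $|S|$ entries are exhaustible. Applying the induction hypothesis to them in order of length shows that $T^h$ and $\rho_h^i$ have the same first $|S|$ entries. So $T^h$ is an $(h,S)$-ranking. Also choose an input $\rho_\varnothing$ with $\tp(\rho_\varnothing^i)=\varnothing$. By Claim 1, $T^\varnothing=\tau(\rho_\varnothing)$ has $\varnothing$ first.

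Apply Proposition \ref{prop:isolate} to these rankings. We obtain a child $c$ and inputs for the others such that exactly $\kappa_h$ of them have $\rho_h$ for each $h\in S$, the rest have $\rho_\varnothing$, and $B_c=S$.

Give $c$ any input $r$. She receives $b=\tp_S(\tau(r))$. Suppose that $b$ differs from $a=\tp_S(r^i)$. Since $b\notin S$, we have $a\,r^i\,b$. Let party $i$ report a ranking for $c$ with $a$ first. By Claim 1, her aggregated ranking now has $a$ first. Since $a\notin S$, first choices are compatible, so every child receives her first choice. Child $c$ receives $a$, so the manipulation is profitable. By Claim 1, each other child receives the option that party $i$ ranks first for her, so it is victimless. This contradiction proves Claim 2.

By Claim 2 and \eqref{eq:head}, $\tau$ is dictatorial.
\end{proof}

\noindent\textbf{Theorem \ref{thm:tiers}.} Let $\phi$ be efficient and strategy-proof, and let $\tau$ respect consensus. For each party $i$, the following are equivalent: (i) $(\tau,\phi)$ is robust to party $i$; (ii) party $i$ has no profitable manipulation; (iii) $\tau$ is a tier rule for party $i$.

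\begin{proof}
Assume (iii). By Lemma \ref{lem:menu}(i) and \eqref{eq:head}, child $c$ receives the $r_c^i$-best element of $A_j\setminus B_c$, where $A_j$ is the first tier not contained in $B_c$. This set does not depend on $r_c^i$, which gives (ii). Clearly (ii) implies (i).

Now assume (i). Proposition \ref{prop:isolate} implies the following property.
\begin{quote}
$(\ast)$ For every exhaustible $S$ and all distinct options $a,b\notin S$, there are a child $c$ and reports $T_{-c}$ such that $S\subseteq B_c$ and $a,b\notin B_c$, and such that assigning $a$ to $c$ and $\tp(T_d)$ to each $d\neq c$ is a matching.
\end{quote}
Fix $r^{-i}$ and write $t(R)=\tau(R,r^{-i})$. For exhaustible $S$, let
\[
O(S)=\{\tp_S(t(R)):R\in P\}.
\]

\textbf{Claim 3:} For every $R$ and every exhaustible $S$, $\tp_S(t(R))$ is the $R$-best element of $O(S)$.

Otherwise there is an $R'$ such that $a=\tp_S(t(R'))$ and $b=\tp_S(t(R))$ satisfy $a\,R\,b$. Take $c$ and $T_{-c}$ from $(\ast)$. Give each $d\neq c$ the input $(T_d,\dots,T_d)$, which $\tau$ maps to $T_d$. Since $S\subseteq B_c$ and $a,b\notin B_c$, child $c$ receives $b$ with the input $(R,r^{-i})$ and $a$ with the input $(R',r^{-i})$. In the second case every other child receives her first choice, because otherwise the matching in $(\ast)$ would Pareto dominate the outcome. Replacing $R$ by $R'$ is thus profitable and victimless, contrary to (i).

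We now build the tiers. Let $U_0$ be empty. As long as $U_{j-1}$ is exhaustible, set
\[
A_j=O(U_{j-1}),\qquad U_j=U_{j-1}\cup A_j.
\]
Each $A_j$ is nonempty and disjoint from $U_{j-1}$. The process therefore stops at some $U_p$ that is not exhaustible. Put any remaining options in one final tier, and call the resulting partition $\mathcal A$.

\textbf{Claim 4:} If $S$ is exhaustible and $A_j$ is the first tier not contained in $S$, then $O(S)=A_j\setminus S$.

Since $U_p\not\subseteq S$, we have $j\leq p$. Also $U_{j-1}\subseteq S$. Let $x\in A_j\setminus S$, and let $R$ be any ranking whose best element of $A_j$ is $x$. Claim 3 gives $\tp_{U_{j-1}}(t(R))=x$, and therefore $\tp_S(t(R))=x$. This shows that $A_j\setminus S\subseteq O(S)$.

If $O(S)$ contained some $z\notin A_j$, we could take $R$ with $z$ first and $x$ second. Then $\tp_S(t(R))$ would equal $x$ by the previous paragraph and $z$ by Claim 3. So $O(S)\subseteq A_j$. Since $O(S)$ is disjoint from $S$, Claim 4 follows.

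Claims 3 and 4 give $\tp_S(t(R))=\tp_S(\mathcal A*R)$ for every exhaustible $S$. By \eqref{eq:head}, $t(R)\approx\mathcal A*R$, which is (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:blocks}]
Sufficiency follows from Theorem \ref{thm:tiers}. For necessity, take the tiers just constructed, with $i=1$ and $r^{-i}=Q$. Suppose that $y\,Q\,x$ for some $x\in A_j$ and some $y$ in a later tier. Then $j\leq p$. Let $R$ rank $y$ first and $x$ second. Claim 3 gives $\tp_{U_{j-1}}(\tau(R,Q))=x$. But $y\notin U_{j-1}$, and WPP places $y$ above $x$, a contradiction. So $Q$ ranks each tier above all later tiers.
\end{proof}

\noindent\textbf{Theorem \ref{thm:complete}.} Consider a market with complete lists, one bed per home, and $m\geq3$. (i) Let $m\geq n$. If $\phi$ is efficient and strategy-proof and $\tau$ respects consensus, then $(\tau,\phi)$ is group robust if and only if $\tau$ is dictatorial. (ii) Let $m<n$. There are an efficient, strategy-proof, IIA mechanism $\phi$ and a non-dictatorial rule $\tau$ satisfying WPP such that $(\tau,\phi)$ is group robust.

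\begin{proof}
(i) Since $m\geq n$, efficiency gives every child a home. By strategy-proofness, $c$ receives her best home outside $B_c$, and $B_c$ is exhaustible by the argument in Lemma \ref{lem:menu}(i). So Lemma \ref{lem:menu}(i) holds with complete lists. Lemma \ref{lem:menu}(ii) follows directly from efficiency. Lemma \ref{lem:count} also holds, since its proof uses only Lemma \ref{lem:menu}(i), Lemma \ref{lem:lines}, and non-wastefulness. A dictatorial rule is group robust by the same argument as in Theorem \ref{thm:main}.

\textbf{Claim 5:} Property $(\ast)$ holds with complete lists whenever $a$ and $b$ are homes.

First let $m\geq n+1$. If $n=1$, both $S$ and the blocked set are empty, and there is nothing to prove. Otherwise enlarge $S$ to a set $S'\subseteq H\setminus\{a,b\}$ of $n-1$ homes, and apply Lemma \ref{lem:count} to $S'$ with $D=C$. We obtain a child $c$ with $S'\subseteq B_c$, while the other children have distinct first choices in $S'$. Lemma \ref{lem:menu}(ii) gives $a,b\notin B_c$, and $(\ast)$ follows.

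Now let $m=n$, and set $S'=H\setminus\{a,b\}$. This set contains $S$ and has $n-2\geq1$ homes. Fix rankings of the form
\begin{align*}
T^h&:\ h,\ S'\setminus\{h\},\ b,\ a,\ \varnothing\qquad(h\in S'),\\
T^b&:\ b,\ S',\ a,\ \varnothing,
\end{align*}
where each set is listed in any order. An \textit{arrangement} is a child $c$ together with a bijection $\beta:C\setminus\{c\}\to S'\cup\{b\}$. At an arrangement, each $d\neq c$ reports $T^{\beta(d)}$.

Apply Lemma \ref{lem:count} to $S'\cup\{b\}$ with $D=C$. It shows that exactly $(n-1)!$ arrangements have $S'\cup\{b\}\subseteq B_c$.

Next fix a child $d$ who reports $T^b$, and let all other children report rankings from $\{T^h:h\in S'\}$. Every home is occupied. If $d$ were matched in $S'$, she and the occupant of $b$ would both gain by swapping, contrary to efficiency. So Lemma \ref{lem:count} applies to $S'$ with $D=C\setminus\{d\}$. It shows that exactly $(n-2)!$ arrangements with $\beta(d)=b$ have $S'\subseteq B_c$. Summing over $d$, exactly $n\,(n-2)!$ arrangements have $S'\subseteq B_c$.

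Since $n\,(n-2)!>(n-1)!$, some arrangement has $S'\subseteq B_c$ and $b\notin B_c$. At this arrangement, the first choices of the other children are distinct and differ from $a$. Lemma \ref{lem:menu}(ii) gives $a\notin B_c$. This proves Claim 5.

Suppose that $(\tau,\phi)$ is group robust. For exhaustible $S$, the option $\tp_S(T)$ is always a home, because $|S|<n\leq m$. By Claim 5, the proof of Claim 3 therefore applies to every party, with $P$ restricted to complete lists. Taking $S$ empty shows that no party can profitably manipulate $g(r)=\tp(\tau(r))$. Since $\tau$ respects consensus, $g$ maps onto $H$. The Gibbard--Satterthwaite Theorem gives a party $i$ with $g(r)=\tp(r^i)$ for all $r$. This party can put any home first, so its option sets are $O(S)=H\setminus S$. Claim 3 now gives $\tp_S(\tau(r))=\tp_S(r^i)$ for all exhaustible $S$. By \eqref{eq:head}, $\tau$ is dictatorial.

(ii) Number the homes $1,\dots,m$ and the children $c_1,\dots,c_n$. Under $\phi$, children $c_1,\dots,c_{m-1}$ pick their best remaining homes in turn. Child $c_{m-1}$ chooses between two homes. If she takes the lower-numbered one, the other goes to $c_m$. Otherwise it goes to $c_{m+1}$. Everyone else is unmatched.

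Each outcome is that of a serial dictatorship in some order, so $\phi$ is efficient. No child's report affects the set from which she picks, and the reports of $c_m,\dots,c_n$ are unused, so $\phi$ is strategy-proof. The outcome depends only on the picks. A child picks the same home if everything that she ranked below it stays below it, which gives independence of worse alternatives. No home is ever vacant, so IUA concerns only a child who is unmatched both before and after her change. Her report is unused, so IUA holds.

Let $\tau(r)$ list the first $m-2$ homes of $r^1$ in the order of $r^1$, and then the remaining two homes in the order of $r^2$. This rule satisfies WPP, because each pair is ordered as some party orders it. Since $m<n$, the head of a ranking is the whole ranking. Party 1 determines the first home and party 2 determines the order of the last two, so $\tau$ is not dictatorial.

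A manipulation can be profitable only for a child who picks. Let $r$ be her input and $Y$ the set from which she picks. If $Y$ contains one of the first $m-2$ homes of $r^1$, she picks the $r^1$-best home in $Y$. Then party 1 cannot gain, and no other party can affect her pick.

Otherwise $Y$ consists of the last two homes of $r^1$, the child is $c_{m-1}$, and she picks the $r^2$-best home in $Y$. Now only party 1 can gain. But changing her pick changes which of $c_m$ and $c_{m+1}$ receives a home. The previous recipient becomes unmatched, which every party ranks last. So no profitable manipulation is victimless.
\end{proof}

\noindent\textbf{Proposition \ref{prop:sp}.} Suppose that each home has one bed. (i) Let $m\geq2$, let $\phi$ be efficient and IUA, and let $\tau$ be non-imposed. If $(\tau,\phi)$ is group robust, then $\tau$ is dictatorial. (ii) For $n=m=3$ and $k=2$, there are an efficient $\phi$ and a non-dictatorial $\tau$ satisfying WPP such that $(\tau,\phi)$ is group robust.

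\begin{proof}
(i) The proof of Claim 1 used strategy-proofness only through Lemma \ref{lem:menu}(ii), which also follows from efficiency. So some party $i$ dictates first choices. Suppose that $\tau(r)\not\approx r^i$ for some $r$. Let $S$ be the set of entries before the first disagreement of the two heads. Then $S$ is exhaustible, and $r^i$ ranks $a=\tp_S(r^i)$ above $b=\tp_S(\tau(r))$.

As in Highsmith's proof, we give several children the same input. Give $r$ to a set $D$ of $|S|+1$ children, and give all others an input whose aggregate has $\varnothing$ first. By non-wastefulness, $|S|$ members of $D$ fill $S$, and the remaining member $c$ receives $b$.

Let party $i$ now rank $a$ first for $c$. Suppose that some $d\in D\setminus\{c\}$ is then matched outside $S$. By non-wastefulness, the other members of $D$, including $c$, fill $S$, and $d$ receives $b$. This leaves $c$'s first choice $a$ vacant, a contradiction. So $D\setminus\{c\}$ fills $S$, and $c$ receives $a$. Since $a$ was vacant before the change and $b$ is vacant after it, IUA shows that no other match changes. The manipulation is profitable and victimless, contrary to group robustness.

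(ii) Let $H=\{1,2,3\}$ and $C=\{c_1,c_2,c_3\}$, and define
\[
R_0:\ 1,2,3,\varnothing\qquad\text{and}\qquad R_1:\ 1,2,\varnothing,3.
\]
Set $\tau(R,Q)=R_1$ if $R=R_0$ and $\varnothing\,Q\,3$. Set $\tau(R,Q)=R$ otherwise. This rule satisfies WPP. It is not dictatorial, because party 1 determines the first choice but $R_0\not\approx R_1$.

Call a child \textit{special} if her aggregated ranking is $R_0$ or $R_1$. This holds exactly when party 1's ranking for her is $R_0$ or $R_1$. Under $\phi$, children pick their best remaining options in turn. If all three are special, the order is $c_1,c_2,c_3$. Otherwise the special children go first, in decreasing order of index, followed by the rest in increasing order. This mechanism is efficient.

Party 2 cannot affect the order. Its ranking for a child matters only if party 1 reports $R_0$ and the child must choose between $3$ and $\varnothing$. In that case a truthful report gives the option that party 2 prefers. So party 2 has no profitable manipulation.

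Consider party 1. If at most two children are special, each child picks the remaining option that party 1 ranks highest for her. The outcome is then efficient under party 1's rankings, so no manipulation is both profitable and victimless.

If all three are special, $c_1$ receives home $1$ and $c_2$ receives home $2$. Child $c_1$ cannot gain, and $c_2$ can gain only by taking home $1$ from $c_1$. A misreport for $c_3$ outside $\{R_0,R_1\}$ reverses the order of $c_1$ and $c_2$, which hurts $c_1$. A misreport within $\{R_0,R_1\}$ leaves her choosing between $3$ and $\varnothing$. If her true ranking is $R_1$, she already receives the better of the two. If it is $R_0$, reporting $R_1$ gives her $\varnothing$, her worst option. Hence $(\tau,\phi)$ is group robust.
\end{proof}

\end{document}
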